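\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Necessity of Rank-Dependent Priorities\\ in Large Markets with Strategic Schools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Admission rules that favor students who rank a school highly invite manipulation by students. I show that in large markets such rules are needed to prevent manipulation by schools. I study deterministic mechanisms that are rank monotone and stable under the modified priorities. \citet{eguchi} proves that strategy-proofness for students reduces this class to Deferred Acceptance. I instead require strategy-proofness for schools, each of which ranks all students. With a fixed set of schools and a growing population whose lists and priorities have full support, every such mechanism is close to the Boston mechanism. Up to a vanishing share of students, three things hold. For each $k$, at most one school passes over a student who lists it in her top $k$ for one who does not. Assignments to top-$K$ choices differ from the Boston outcome for at most $K^2$ times the largest capacity. The outcome is Pareto efficient for the submitted lists. The exceptional school cannot be ruled out. Among rules that group ranks into bands, I also determine exactly which are compatible with strategy-proofness for schools in all finite markets.
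\end{abstract}

\section{Introduction}\label{sec:intro}
Many admission systems reward a student for ranking a school highly. The Boston mechanism does so in the strongest way: a school considers all first-choice applicants before any second-choice applicant, and so on. The Taiwan mechanism \citep{dpss} and the Chinese Parallel mechanism \citep{chenkesten} give milder rewards. The standard objection is that these rewards make it unsafe for students to report truthfully. \citet{eguchi} shows that the objection applies to the whole idea. He lets the designer modify priorities in any way that never penalizes eagerness (rank monotonicity) and select any matching that is stable under the modified priorities (RD stability). The only such mechanism that is strategy-proof for students is the student-proposing Deferred Acceptance mechanism (DA), which gives no reward at all.

That analysis treats priorities as data. Often, however, a school forms its own ranking from interviews, auditions, or files, and reports it to the clearinghouse. Rank-dependent rules appear in these settings too. For instance, when German universities selected their own students, many considered only applicants who had ranked them highly \citep{westkamp}. Two facts are known about the incentives of schools. No stable mechanism is strategy-proof for schools with several seats \citep{roth85}, whereas the Boston mechanism is \citep{erginsonmez}. These facts leave open the large class of mechanisms in between. Is a small or carefully targeted reward for eagerness enough to make schools truthful, or is the extreme reward of the Boston mechanism needed?

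My main result is that, in large markets, the extreme reward is needed at almost every school. Fix the set of schools and let the number of students grow, with lists and priorities that have full support. Take any deterministic mechanism that is rank monotone, RD stable, and strategy-proof for schools. After a vanishing share of students is set aside, for each $k$ at most one school turns away a student who lists it in her top $k$ while admitting one who does not. As a consequence, assignments to top-$K$ choices agree with the Boston outcome except for at most $K^2$ schools' worth of seats. The outcome is also asymptotically Pareto efficient for the submitted lists. The axioms do not ask for efficiency or for any reward for eagerness, since every stable mechanism is rank monotone and RD stable. Both properties come from the incentives of schools.

Read together with Eguchi's theorem, the result shows that the two sides' incentives select opposite ends of one class of mechanisms. Truthful students require DA. Truthful schools require, in large markets and up to a few schools, the Boston mechanism. A compromise between the two gives dominant strategies to neither side.

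The theorem stops short of exact uniqueness because exact uniqueness is false. One school can be allowed to treat two adjacent ranks alike. I show that, among rules that group ranks into bands, exceptions of this kind are the only ones compatible with strategy-proofness for schools in all finite markets.

\paragraph{Related Literature.}
The framework and the two fairness axioms are those of \citet{eguchi}. \citet{ayoade} and \citet{sasaki} prove earlier impossibility results for rank-dependent priorities. \citet{papai} studies which reports give a student access to a school under such priorities, and \citet{echenique} study optimal preference-dependent priorities in a continuum model with lotteries. These results concern the reports of students.

On the reports of schools, the closest results are those of \citet{roth85} and \citet{erginsonmez}. Roth's counterexample uses a rejection chain that returns to the school that started it, and such a chain is also the source of the contradiction in my proofs. The new difficulty is that RD stability lets a mechanism break the chain, by changing priorities anywhere in the market in response to any report. \citet{boheller} point out that the positive result of Ergin and S\"onmez requires that schools cannot declare students unacceptable. I maintain that assumption, as does Eguchi. \citet{kojimapathak} show that few schools can manipulate DA when there are many small schools, while I consider exact strategy-proofness and large schools. \citet{narita} gives a separate reason to care about this property: it is closely tied to the validity of a common research design based on admission lotteries.

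Characterizations of the Boston mechanism by \citet{kojimaunver} and \citet{afacan} start from the axiom that a mechanism favors higher ranks. Here an approximate form of that axiom is the conclusion. The proof describes matchings by cutoffs, in the manner of \citet{azevedoleshno}, with one cutoff for each school and rank.

\medskip
Section~\ref{sec:model} sets out the model and Section~\ref{sec:main} states the main result. Section~\ref{sec:analysis} examines particular mechanisms and the role of the assumptions. Section~\ref{sec:some} allows some schools to be non-strategic, and Section~\ref{sec:conclusion} closes. Proofs are in Appendix~\ref{app}.

\section{Model}\label{sec:model}
\subsection{Primitives}
A market has a set $I$ of $n$ students, a set $C$ of $m\ge 2$ schools, and capacities $(q_c)_{c\in C}$. Let $\bar q=\max_c q_c$. Student $i$ submits a strict preference $P_i$ over $C\cup\{\emptyset\}$. Her \emph{list} is the sequence of schools that she prefers to $\emptyset$, and $r_{ic}$ is the rank of $c$ among the schools, with $r_{ic}=1$ for her first choice.\footnote{\citet{eguchi} also counts $\emptyset$ when computing ranks. The conventions agree on listed schools, and no other ranks matter below.} School $c$ submits a strict order $\succ_c$ over all students. The \emph{position} $p_c(i)$ of student $i$ in this order runs from $1$ (best) to $n$.

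A matching $\mu$ gives each student an assignment $\mu(i)\in C\cup\{\emptyset\}$, and the set $\mu(c)$ of students assigned to $c$ has at most $q_c$ members. Student $i$ \emph{desires} $c$ if $c\,P_i\,\mu(i)$. A matching is \emph{stable} under a priority profile if nobody is assigned to a school off her list, and every school that a student desires is full of students with higher priority than hers.

A mechanism $\varphi=(\sigma,\psi)$ is a pair of deterministic rules. The modification rule produces strict modified priorities $\succ^*=\sigma(P,\succ)$. The matching rule then produces the matching $\varphi(P,\succ)=\psi(P,\succ^*)$.

The \emph{Boston mechanism} runs in rounds. In round $k$, each unassigned student applies to the $k$th school on her list, and each school permanently admits its best applicants up to its remaining capacity. Its outcome is stable under the priorities $\rhd_c$ that order students first by $r_{ic}$ and then by $\succ_c$.

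\subsection{Objectives}
The first two requirements are taken from \citet{eguchi}.

\begin{definition}[Rank monotonicity]
A mechanism is rank monotone if, at every $(P,\succ)$, $i\succ_c j$ and $r_{ic}\le r_{jc}$ together imply $i\succ^*_c j$.
\end{definition}

\begin{definition}[RD stability]
A mechanism is RD stable if, at every $(P,\succ)$, its outcome is stable under $\succ^*=\sigma(P,\succ)$.
\end{definition}

I use these axioms only through the following consequence. The outcome $\mu$ assigns students only to listed schools, and
\begin{equation}\label{star}
\text{if $i$ desires $c$, then $c$ is full and no $j\in\mu(c)$ has both $i\succ_c j$ and $r_{ic}\le r_{jc}$.}\tag{$\star$}
\end{equation}

The third requirement moves the incentive constraint from students to schools. Let $\mathrm{top}_x(\succ_c)$ be the set of the best $x$ students in $\succ_c$, and let $\varphi_c(P,\succ)$ be the set of students assigned to $c$.

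\begin{definition}[Strategy-proofness for schools]\label{def:sp}
A mechanism is strategy-proof for school $c$ if, for all $P$, $\succ$, $\succ'_c$, and $x\le n$,
\[
\bigl|\varphi_c(P,\succ)\cap\mathrm{top}_x(\succ_c)\bigr|\;\ge\;\bigl|\varphi_c(P,(\succ'_c,\succ_{-c}))\cap\mathrm{top}_x(\succ_c)\bigr|.
\]
It is strategy-proof for schools if this holds for every $c$.
\end{definition}

This is the usual requirement that truthful ranking be a dominant strategy for every responsive preference over sets of students, when any student is better than an empty seat. Capacities are known. The Boston mechanism satisfies all three axioms.

\subsection{Large Markets}
If every school has one seat, the school-proposing DA also satisfies the three axioms. My interest is in schools with many seats. Fix $C$ and a maximal list length $L$ with $2\le L\le m$. Complete lists are the case $L=m$. Consider a sequence of problems $(q,P,\succ)$ indexed by the number $n$ of students, in which no list is longer than $L$. I suppress the index $n$.

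\begin{definition}[Richness]
The sequence is rich if, for all distinct schools $c_1,\dots,c_L$ and all intervals $J_1,\dots,J_L\subset[0,1]$ of positive length, the share of students $i$ who have the list $(c_1,\dots,c_L)$ and satisfy $p_{c_l}(i)/n\in J_l$ for every $l$ is bounded away from zero for large $n$.
\end{definition}

Richness is a full-support condition. Suppose that students are drawn independently from a fixed distribution, every list of length $L$ has positive probability, and schools rank students by scores that have a positive density on $[0,1]^C$ conditional on each list. Then the sequence is rich almost surely. Schools may differ greatly in popularity, and their scores may be highly, though not perfectly, correlated. Capacities are unrestricted.

\section{Near Uniqueness of the Boston Mechanism}\label{sec:main}
Say that school $c$ \emph{mixes at $k$} under a matching $\mu$ if some student $i$ desires $c$ and some $j\in\mu(c)$ has $r_{ic}\le k<r_{jc}$. Such a school passes over a more eager student for a less eager one. Under the Boston mechanism no school mixes. Under DA every school may mix.

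\begin{theorem}\label{thm:main}
Take a rich sequence of problems and, for each $n$, any mechanism that is rank monotone, RD stable, and strategy-proof for schools. Let $\mu$ be its outcome and $\beta$ the Boston outcome.
\begin{enumerate}
\item[(a)] There is a set of $o(n)$ students such that, when they are disregarded, for each $k$ at most one school mixes at $k$ under $\mu$.
\item[(b)] For each $K\le L$, at most $K^2\bar q+o(n)$ students $i$ have $\mu(i)\ne\beta(i)$ with the better of the two assignments among the first $K$ schools on their lists.
\item[(c)] Every matching that Pareto dominates $\mu$ for the students changes the assignments of only $o(n)$ students.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For the idea, suppose that two oversubscribed schools $a$ and $b$ both admit many second-choice applicants. Then many students with lists beginning $(a,b)$ are at $b$, and many with lists beginning $(b,a)$ are at $a$. Let $j$ be a student of the second kind whom $a$ ranks very highly. Now change two reports in turn. First, $b$ moves its admitted students up and puts $j$ directly after them. By strategy-proofness $b$ keeps the same students, and $j$ is now next in line. Second, $a$ promotes a group of students who rank it first but are at $b$, placing them just above a larger group of its own second-choice admits. By strategy-proofness $a$ keeps $j$ and at least one member of the larger group. Rank monotonicity and RD stability then force $a$ to admit the promoted students. But this opens seats at $b$, and $j$ is entitled to one of them, so $a$ cannot keep her.

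The gap in this sketch is that the mechanism may react to either report by rearranging students at other schools. It could then refill $a$ or $b$ with more eager applicants. The proof closes the gap by leaving a short initial segment of each report unchanged. Strategy-proofness fixes which students in this segment the school admits. The school admits such a student exactly when the schools she prefers reject her, provided that it is still open to applicants of her rank. By richness, the segment is a fine enough sample of the population to detect any substantial change in the relevant cutoffs of other schools. Those cutoffs therefore cannot move. For this reason the theorem needs no continuity, anonymity, or non-bossiness assumption.

Part (b) is informative when each school is small relative to the market. With $m$ schools of $n/m$ seats each, the sets of students who get their first choice under $\mu$ and under $\beta$ differ by at most a share $1/m+o(1)$ of the population. The two matchings as a whole differ for at most a share $L^2/m+o(1)$. Part (c) has no exceptional schools and holds for every $m$.

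The implication for oversubscribed schools is especially simple. Call school $c$ \emph{popular} if, for some $\delta>0$ and all large $n$, we have $q_c\ge\delta n$ and at least $q_c+\delta n$ students list $c$ first. A student has \emph{justified envy} if she desires a school that admits someone below her in its submitted order.

\begin{corollary}\label{cor:popular}
Under the assumptions of Theorem~\ref{thm:main}, every popular school, with at most one exception that may depend on $n$, gives all but $o(n)$ of its seats to first-choice applicants. If at least two schools are popular, the share of students with justified envy is bounded away from zero for large $n$.
\end{corollary}

The proof is in Appendix~\ref{app:popular}. \citet{roth85} shows that a mechanism that is strategy-proof for schools must be unstable at some profile. Within the present class, the corollary shows that it is unstable for a positive share of students along every rich sequence with two popular schools.

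All of these statements refer to the submitted lists. Students have reasons to misreport under these mechanisms, so part (c) is not a claim about equilibrium welfare. Richness of the submitted lists does not require that everyone be sincere. It is enough that a positive share of students, drawn with full support, report truthfully.

\section{Analysis of Particular Mechanisms}\label{sec:analysis}
The Taiwan mechanism is rank monotone and RD stable \citep{eguchi}. Suppose that its scores are computed from rankings reported by schools. By Corollary~\ref{cor:popular}, if along a rich sequence the deductions let second-choice applicants win a positive share of the seats at two popular schools, then for large $n$ the mechanism is not strategy-proof for schools. Making the deductions depend on market demand does not help.

For a narrower class there is an exact answer. In a \emph{band rule}, each school partitions the ranks $\{1,\dots,m\}$ into intervals, called bands. Its modified priority orders students first by the band containing $r_{ic}$ and then by $\succ_c$. The Boston mechanism uses singleton bands, DA uses one band, and the Chinese Parallel mechanism uses common bands of intermediate length. The English first-preference-first system let some schools use singleton bands and others one band \citep{pathaksonmez}. Partitions of ranks are studied from the students' side by \citet{ayoade}.

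\begin{proposition}\label{prop:band}
Fix $C$ and a band rule. The following are equivalent.
\begin{enumerate}
\item[(i)] In every market with school set $C$, some matching rule makes the mechanism RD stable and strategy-proof for schools.
\item[(ii)] Every band has at most two ranks, and no two schools have the same two-rank band.
\end{enumerate}
In particular, if all schools use the same bands, only the Boston priorities satisfy (i).
\end{proposition}

The proof is in Appendix~\ref{app:band}. Under (ii), the school with band $\{k,k+1\}$ can make a single permanent decision between rounds $k$ and $k+1$ of the Boston mechanism, so no rejection chain returns to it. This construction shows that the exceptional terms in Theorem~\ref{thm:main} are needed.

\begin{example}
Let school $e$ use the band $\{1,2\}$, and let all other bands be singletons. By Proposition~\ref{prop:band}, the three axioms can be satisfied. Take a rich sequence in which $e$ and another school $d$ are popular. A positive share of students have lists beginning $(d,e)$, are rejected by $d$, and are among the best $q_e$ students of $e$. All of them are admitted to $e$, which the Boston mechanism fills with first-choice applicants. Hence neither the exceptional school in part (a) nor a term proportional to $\bar q$ in part (b) can be dropped.
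\end{example}

Rank monotonicity is needed as well. It cannot be weakened to the requirement that priority be respected among students who give a school the same rank.

\begin{example}
Let capacities be even. Suppose that every list has length two and that each ordered pair $(c,d)$ is the list of at least $q_c+q_d$ students. Let each school $c$ admit its best $q_c/2$ first-choice applicants, and then the best $q_c/2$ unassigned students who list it second. At other preference profiles, use the Boston mechanism. Neither applicant pool of a school depends on its own report, so the mechanism is strategy-proof for schools. It is RD stable for modified priorities that put admitted students on top, and it never passes over a student for a lower one who gives the school the same rank. Yet every school gives half of its seats to second-choice applicants while rejecting first-choice applicants.
\end{example}

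\section{When Only Some Schools Are Strategic}\label{sec:some}
In many districts, selective schools report their own rankings while the others use priorities set by the authority. The designer then needs strategy-proofness only for a subset $S\subset C$. She might hope to use the remaining schools to absorb the effects of the strategic schools' reports. This does not help the schools in $S$.

\begin{proposition}\label{prop:some}
Fix $S\subset C$. Take a rich sequence of problems and, for each $n$, any mechanism that is rank monotone, RD stable, and strategy-proof for every school in $S$. There is a set of $o(n)$ students such that, when they are disregarded, for each $k$ at most one school in $S$ mixes at $k$.
\end{proposition}

The proof is in Appendix~\ref{app:some}. Thus all but at most $L-1$ of the strategic schools must, up to a vanishing share of students, put eagerness ahead of the evaluations that they report.

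\section{Conclusion}\label{sec:conclusion}
Whether rank-dependent priorities help or harm incentives depends on who holds private information. Among rank monotone and RD stable mechanisms, dominant strategies for students rule out any effective reward for eagerness. In large markets with full support, dominant strategies for schools require the largest possible reward at all but a few schools, and they imply asymptotic efficiency for the submitted lists.

The argument uses exact strategy-proofness and deterministic mechanisms. I do not know whether the conclusion survives when schools' incentives need hold only approximately, or only in expectation over a lottery.

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
For each $n$, the profile $P$ is held fixed and only the reports of schools vary. The symbol $\succ$ always denotes the profile of the rich sequence, and $n$ is taken to be large. A set has \emph{few} students if its size is $o(n)$. It has \emph{many} if its size is at least $\varepsilon n$ for some $\varepsilon>0$ and all large $n$.

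\paragraph{Cutoffs.}
Let $\nu$ be the outcome at any profile of school reports, and measure positions in those reports. For $r\le L$, put $T_{c,r}=n$ if $c$ has an empty seat. Otherwise let $T_{c,r}$ be the largest position of a student $j\in\nu(c)$ with $r_{jc}\ge r$, or $0$ if there is none. Then $T_{c,r}$ is nonincreasing in $r$. A student assigned to $c$ as her $r$th choice has position at most $T_{c,r}$. By \eqref{star}, a student who desires $c$ as her $r$th choice has position greater than $T_{c,r}$. Hence \emph{each student $i$ is assigned to the first school $c$ on her list at which her position is at most $T_{c,r_{ic}}$}, and is unassigned if there is none. Cutoffs carry the same superscripts as the matchings they describe.

\paragraph{Heads.}
Let $t$ be the least positive integer with the following property. For all distinct $c_1,\dots,c_L$ and every choice of a block of $t$ consecutive positions in each $\succ_{c_l}$, some student with list $(c_1,\dots,c_L)$ lies in all the blocks. Then $t=o(n)$. Indeed, fix $N$ and divide $[0,1]$ into $N$ equal intervals. For large $n$, richness provides a student for every list and every product of these intervals, and every block of $\lceil 3n/N\rceil$ positions covers one of the intervals after division by $n$.

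The \emph{head} of school $d$ is $H_d=\mathrm{top}_t(\succ_d)$. A report of $d$ \emph{keeps the head} if it begins with $H_d$, ordered as in $\succ_d$. The next two lemmas use strategy-proofness only for $d$.

\begin{lemma}\label{lem:report}
Fix arbitrary reports of the schools other than $d$, and let $\nu$ be the outcome when $d$ reports $\succ_d$.
\begin{enumerate}
\item[(i)] All reports that keep the head give $d$ the same members of $H_d$.
\item[(ii)] Let $U\subset\nu(d)\setminus H_d$, and let $W$ be disjoint from $H_d\cup\nu(d)$. Let $\nu'$ be the outcome when $d$ submits a report that keeps the head and has the form
\[
H_d,\quad \nu(d)\setminus(H_d\cup U),\quad W,\quad U,\quad\text{all other students}.
\]
Then $\nu(d)\setminus U\subset\nu'(d)$. If $|W|<|U|$, then $\nu'(d)$ also contains a member of $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $x\le t$, two such reports have the same top $x$ students. Applying Definition~\ref{def:sp} in both directions shows that $d$ gets equally many of them under the two reports. This holds for every $x\le t$, which gives the claim.

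(ii) Regard the new order as true and $\succ_d$ as a deviation. From the initial segment $H_d\cup(\nu(d)\setminus U)$, school $d$ must get at least as many students under $\nu'$ as under $\nu$. By (i), it therefore gets all of $\nu(d)\setminus U$. The same comparison for the segment ending with $U$ shows that it gets at least $|U|$ members of $W\cup U$.
\end{proof}

Given two matchings, say that a student is \emph{disturbed at rank $r$} if her two assignments differ and the better one is the $r$th school on her list.

\begin{lemma}\label{lem:upstream}
Let $\nu^1,\nu^2$ be the outcomes at two profiles that differ only in the report of $d$, where both reports of $d$ keep the head. Let $1\le r<L$, and suppose that $T^1_{d,r+1}\ge t$ and $T^2_{d,r+1}\ge t$. Let $c_1,\dots,c_r$ be distinct schools other than $d$, each of which reports its order in $\succ$.
\begin{enumerate}
\item[(i)] If $T^1_{c_l,l}\le n-t$ for all $l\le r$, then $T^2_{c_l,l}<T^1_{c_l,l}+t$ for all $l\le r$.
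\item[(ii)] At most $2rt$ students whose lists begin $(c_1,\dots,c_r)$ are disturbed at rank $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the choice of $t$, some student in $H_d$ has a list beginning $(c_1,\dots,c_r,d)$ and, for every $l$, a position at $c_l$ in $(T^1_{c_l,l},\,T^1_{c_l,l}+t]$. Under $\nu^1$ she misses her first $r$ cutoffs and meets the next, so she is assigned to $d$. By Lemma~\ref{lem:report}(i) she is assigned to $d$ under $\nu^2$. She therefore misses her first $r$ cutoffs under $\nu^2$ as well, which gives the claim.

(ii) Count the students with such lists who are assigned to none of $c_1,\dots,c_r$ under $\nu^1$ but to one of them under $\nu^2$. If $T^1_{c_l,l}>n-t$ for some $l$, there are fewer than $t$, since each misses that cutoff. Otherwise, each has a position in $(T^1_{c_l,l},T^2_{c_l,l}]$ at some $c_l$, and by (i) there are fewer than $rt$. The same bound holds with the matchings exchanged. Every student in the statement is counted in one of the two directions.
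\end{proof}

\paragraph{Passing to a subsequence.}
Each part of the theorem asserts that some quantity is $o(n)$. It suffices to show that every subsequence has a further subsequence along which this holds. From now on $T_{c,r}$ denotes the cutoffs of $\mu$. We may assume that each $T_{c,r}/n$ has a limit $\tau_{c,r}$, and that the share of students assigned to $c$ as their $r$th choice has a limit $y_{c,r}$. Define
\[
\alpha_c=\min\{r:\tau_{c,r}<1\},\qquad \omega_c=\max\{r:y_{c,r}>0\},
\]
with $\alpha_c=L+1$ or $\omega_c=0$ if the respective set is empty. Thus $\alpha_c$ is the first rank at which $c$ is selective, and $\omega_c$ is the last rank at which it admits many students. We have $\tau_{c,r}<1$ for $r\ge\alpha_c$, and $\tau_{c,r}>0$ for $r\le\omega_c$.

Call student $i$ \emph{regular} if, under $\mu$, she has $r_{ic}\ge\alpha_c$ for every school $c$ that she desires, and $r_{ic}\le\omega_c$ if she is assigned to $c$. Few students are irregular. Call two distinct schools $a,b$ \emph{crossed} if $\alpha_a<\omega_b$ and $\alpha_b<\omega_a$.

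\begin{lemma}\label{lem:cross}
No two schools are crossed.
\end{lemma}

\begin{proof}
Suppose otherwise. Choose a crossed pair that minimizes $\max\{\alpha_a,\alpha_b\}$, and label it so that
\[
\ell:=\alpha_b\;\le\;k:=\alpha_a .
\]
Then $k<\omega_b\le L$. Some regular student is assigned to $b$ as her $\omega_b$th choice. Fix one such student for one value of $n$, and let $h_1,\dots,h_{k-1}$ be her first $k-1$ choices. Regularity gives $\alpha_{h_l}\le l$, so $\tau_{h_l,l}<1$. These schools differ from $b$, and they differ from $a$ because $\alpha_a=k$. Define
\begin{align*}
A&=\{i\in\mu(b):\text{the list of $i$ begins }(h_1,\dots,h_{k-1},a,b)\},\\
B&=\{i\in\mu(a):\text{the list of $i$ begins }(h_1,\dots,h_{\ell-1},b,a)\}.
\end{align*}
Both sets have many students, by richness and the inequalities $\tau_{a,k},\tau_{b,\ell}<1$ and $\tau_{b,k+1},\tau_{a,\ell+1}>0$. Both schools are full under $\mu$.

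\medskip\noindent\textbf{Case 1: $\tau_{a,k}>0$.}
Put $s=\max\{k,\ell+1\}$. By the choice of $t$, there is a student $j\in H_a$ whose list begins $(h_1,\dots,h_{\ell-1},b,a)$ and who is among the last $t$ students at each of $h_1,\dots,h_{\ell-1},b$. She is not in $H_b\cup\mu(b)$.

\smallskip\noindent\emph{Step 1: school $b$ puts $j$ next in line.}
Let $b$ submit a report as in Lemma~\ref{lem:report}(ii) with $U=\emptyset$ and $W=\{j\}$, and let $\mu'$ be the outcome. Since $b$ was full, $\mu'(b)=\mu(b)$. This set contains $A$, so $T_{b,k+1}\ge t$ and $T'_{b,k+1}\ge t$. Summing Lemma~\ref{lem:upstream}(ii) over the finitely many beginnings of lists gives:
\begin{itemize}
\item[(F1)] Between $\mu$ and $\mu'$, few students are disturbed at a rank $r\le k$ without having $b$ among their first $r$ choices.
\end{itemize}
I derive three more facts about $\mu'$.
\begin{itemize}
\item[(F2)] Few students desire $b$ under $\mu'$ and have $r_{ib}<\ell$. Few desire $a$ under $\mu'$ and have $r_{ia}<\ell$.
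\end{itemize}
A student of the first kind is not in $\mu(b)$. Either she desires $b$ under $\mu$ and is irregular, or she has a better school under $\mu$ and is counted in (F1). A student of the second kind who ranks $b$ above $a$ is also of the first kind. Any other student of the second kind either desires $a$ under $\mu$ and is irregular, or has $a$ or a better school under $\mu$ and is counted in (F1).
\begin{itemize}
\item[(F3)] Many students $i\in\mu'(a)$ have $r_{ia}\ge s$. In particular, $T'_{a,s}\ge t$.
\end{itemize}
If $k>\ell$, then $s=k$. By richness and $\tau_{a,k}>0$, many students with lists beginning $(h_1,\dots,h_{k-1},a)$ are in $\mu(a)$. By (F1), all but few of them are in $\mu'(a)$. If $k=\ell$, then $s=k+1$. School $a$ is full under $\mu'$, because the members of $A$ desire it. Consider a student in $\mu'(a)\setminus\mu(a)$ with $r_{ia}\le k$. She is counted in (F2) if she ranks $b$ above $a$, and in (F1) otherwise. Since the members of $B$ have $r_{ia}=k+1$, at most $q_a-|B|+o(n)$ students in $\mu'(a)$ have $r_{ia}\le k$. This proves (F3).
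\begin{itemize}
\item[(F4)] $\mu'(j)=a$.
\end{itemize}
Lemma~\ref{lem:upstream}(i) gives $T'_{h_l,l}<T_{h_l,l}+t\le n-t$ for $l<\ell$, so $j$ misses these cutoffs. She is not in $\mu'(b)$. Her position at $a$ is at most $t\le T'_{a,s}\le T'_{a,\ell+1}$, so she is assigned to $a$.

\smallskip\noindent\emph{Step 2: school $a$ takes students from $b$.}
Now let $U=\{i\in\mu'(a)\setminus H_a:r_{ia}\ge s\}$. By (F3), we can choose a set $W\subset A\setminus H_a$ of many students with $|W|<|U|$. Hold the new report of $b$ fixed, let $a$ submit a report as in Lemma~\ref{lem:report}(ii) with $\nu=\mu'$, and let $\mu''$ be the outcome.

School $a$ keeps $\mu'(a)\setminus U$, which includes $j$. It also admits a member of $U$, so $T''_{a,s}\ge t$. The members of $W$ precede that student in the new report and have $r_{ia}=k\le s$. By \eqref{star} none of them desires $a$, so none of them remains at $b$. Since $j$ desires $b$, school $b$ is still full. Hence the set $\mu''(b)\setminus\mu'(b)$ of \emph{newcomers} has at least $|W|$ members.

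I show that there are few newcomers, which is a contradiction. At most $t$ of them are in $H_b$. Any other newcomer $i$ follows $j$ in the report of $b$, so \eqref{star} gives $r_{ib}<\ell$. By (F2), all but few of these students do not desire $b$ under $\mu'$. Each student who does not is assigned under $\mu'$ to a school $c$ with $r:=r_{ic}<r_{ib}<\ell$. Here $c\ne a$, because only members of $U$ leave $a$, and they rank it at $s>\ell$ or lower. By (F2) again, few of these students rank $a$ above $c$. Each of the rest is disturbed between $\mu'$ and $\mu''$ at a rank $r<s$, and has neither $a$ nor $b$ among her first $r$ choices. By Lemma~\ref{lem:upstream}(ii) with $d=a$, there are few such students.

\medskip\noindent\textbf{Case 2: $\tau_{a,k}=0$.}
Let $U=A\setminus H_b$, and choose a set $W\subset B\setminus H_b$ of many students with $|W|<|U|$. Starting from $\succ$, let $b$ submit a report as in Lemma~\ref{lem:report}(ii), and let $\mu'$ now denote this outcome. School $b$ keeps $\mu(b)\setminus U$ and admits a member of $U$. Thus $T'_{b,k+1}\ge t$, and (F1) holds for this $\mu'$ too. By \eqref{star} no member of $W$ desires $b$, so none remains at $a$.

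Lemma~\ref{lem:upstream}(i), applied to $(h_1,\dots,h_{k-1},a)$, gives
\begin{equation}\label{eq:case2}
T'_{h_l,l}\le n-t\quad(l<k),\qquad T'_{a,k}<T_{a,k}+t=o(n).
\end{equation}
So $a$ is full under $\mu'$, and few of its students have $r_{ia}\ge k$. Since it has lost $W$, many students in $\mu'(a)\setminus\mu(a)$ have $r_{ia}<k$. Discard those who are irregular or counted in (F1).

A remaining student $i$ does not desire $a$ under $\mu$. She is therefore assigned under $\mu$ to a school $c$ with $r:=r_{ic}<r_{ia}<k$, and she is disturbed at rank $r$. Here $c\ne b$, because only members of $U$ leave $b$, and they rank it at $k+1$. As she is not counted in (F1), she ranks $b$ above $c$. Regularity now gives
\[
\alpha_b\le r_{ib}<r\le\omega_c .
\]
Along a further subsequence, many of the remaining students have the same pair $(c,r)$. They meet the cutoff $T_{c,r}$ and miss $T'_{c,r}$, so $T_{c,r}-T'_{c,r}\ge\varepsilon n$ for some $\varepsilon>0$.

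Suppose that $c\notin\{h_1,\dots,h_{r-1}\}$. By \eqref{eq:case2} and $T'_{c,r}\le n-\varepsilon n$, we can apply Lemma~\ref{lem:upstream}(i) to $(h_1,\dots,h_{r-1},c)$ with $\nu^1=\mu'$ and $\nu^2=\mu$. It gives $T_{c,r}<T'_{c,r}+t$, which is false. Hence $c=h_l$ for some $l<r$, and so $\alpha_c<r<k<\omega_b$. Thus $b$ and $c$ are crossed and $\max\{\alpha_b,\alpha_c\}<k$. This contradicts the choice of $a$ and $b$.
\end{proof}

\paragraph{Part (a).}
Disregard the irregular students. If $c$ still mixes at $k$, then $\alpha_c\le k<\omega_c$. Two such schools would be crossed.

\paragraph{Part (b).}
Call $c$ \emph{exceptional} if $\alpha_c<\omega_c$. By Lemma~\ref{lem:cross}, distinct exceptional schools have distinct values of $\alpha_c$. Call $(i,j,c)$ a \emph{violation} if $i$ desires $c$ under $\mu$, $j\in\mu(c)$, and $i\rhd_c j$. By \eqref{star}, a violation has $r_{ic}<r_{jc}$. If $i$ and $j$ are both regular, it follows that
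\begin{equation}\label{eq:viol}
\alpha_c\le r_{ic}<r_{jc}\le\omega_c ,
\end{equation}
so $c$ is exceptional. Split the students counted in (b) into the set $D^+$ who prefer $\mu$ and the set $D^-$ who prefer $\beta$. The \emph{level} of such a student is the rank of her better assignment, which is at most $K$.

If $i\in D^+$ and $c=\mu(i)$, then $c$ is full under $\beta$, so $|\beta(c)\setminus\mu(c)|\ge|\mu(c)\setminus\beta(c)|$. Hence there is an injection $f$ on $D^+$ with $f(i)\in\beta(c)\setminus\mu(c)$ for $c=\mu(i)$. Stability of $\beta$ under $\rhd$ gives $f(i)\rhd_c i$. If $f(i)$ prefers her assignment under $\mu$ to $c$, then she is in $D^+$ and has a strictly smaller level than $i$. Otherwise $(f(i),i,c)$ is a violation. Following $f$ therefore partitions $D^+$ into chains with strictly decreasing levels, each ending at a student $i$ for whom $(f(i),i,\mu(i))$ is a violation. Only $o(n)$ chains end with $i$ or $f(i)$ irregular, and each has at most $K$ members. Every other chain ends at a student in $\mu(c)$ for an exceptional school $c$. By \eqref{eq:viol} her level is at least $\alpha_c+1$, so the chain has at most $K-\alpha_c$ members. At most $q_c$ chains end at $c$.

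Similarly, if $i\in D^-$ and $c=\beta(i)$, then $c$ is full under $\mu$. So there is an injection $g$ on $D^-$ with $g(i)\in\mu(c)\setminus\beta(c)$ for $c=\beta(i)$. If $g(i)\rhd_c i$, then $g(i)$ does not desire $c$ under $\beta$, so she is in $D^-$ and has a strictly smaller level than $i$. Otherwise $(i,g(i),c)$ is a violation. All but $o(n)$ of the resulting chains end at a student in $\beta(c)$ for an exceptional school $c$, with level at least $\alpha_c$. Such a chain has at most $K-\alpha_c+1$ members. Summing over the distinct values of $\alpha_c$,
\[
|D^+|+|D^-|\;\le\;\bar q\sum_{\alpha=1}^{K}\bigl(2(K-\alpha)+1\bigr)+o(n)\;=\;K^2\bar q+o(n).
\]

\paragraph{Part (c).}
In a Pareto improvement, every student who moves enters a school that is full under $\mu$. So each school loses at least as many students as it gains. Total gains equal the number of movers, and total losses are at most that number. Hence every mover leaves a school, and gains equal losses at each school. The movers can thus be partitioned into cycles, each passing through distinct schools and so having at most $m$ students.

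Suppose that some cycle consists of regular students. A student who moves from $c$ to $c'$ has $\alpha_{c'}\le r_{ic'}<r_{ic}\le\omega_c$. Let $a$ minimize $\alpha$ on the cycle. Its student moves to a school $b$, whose student moves to a school $c$, possibly $a$. Then $\alpha_b<\omega_a$ and $\alpha_a\le\alpha_c<\omega_b$, contrary to Lemma~\ref{lem:cross}. So every cycle contains an irregular student, and the number of movers is at most $m$ times the number of irregular students. \qed

\subsection{Proof of Corollary~\ref{cor:popular}}\label{app:popular}
It suffices to prove both claims along a subsequence chosen as above. A popular school $c$ is desired by many first-choice applicants, so it is full and $\alpha_c=1$. By Lemma~\ref{lem:cross}, at most one popular school has $\omega_c\ge2$. This is the first claim.

If two schools are popular, label them $c$ and $d$ so that $\omega_c\le1$. By richness, many students have lists beginning $(d,c)$, miss the cutoff $T_{d,1}$, and have a position smaller than $q_c$ at $c$. Few of them are assigned to $c$, and the rest desire it. Since $c$ admits $q_c$ students, one of its students has position at least $q_c$. The rest therefore have justified envy. \qed

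\subsection{Proof of Proposition~\ref{prop:band}}\label{app:band}
\emph{(ii) implies (i).} Give each band a date equal to the average of its ranks. A band containing $k$ has date at most $k+\frac12$, and a band containing $k+1$ has date at least $k+\frac12$. Both dates equal $k+\frac12$ only if both bands are $\{k,k+1\}$. By (ii), dates therefore increase strictly along every list.

Process the bands in order of date. When a band of $c$ is processed, the unassigned students who list $c$ at a rank in that band apply, and $c$ permanently admits the best of them up to its remaining capacity. A student who desires $c$ at the end has applied to it and been rejected. At that point $c$ was full of students from earlier bands or better students from her own band. So the outcome is stable under the modified priorities.

The argument for incentives is the one that \citet{erginsonmez} give for the Boston mechanism. The report of $c$ is not used until the first date at which its applicants outnumber its remaining seats. Neither those applicants nor the students already admitted depend on the report, and $c$ admits nobody later. Truthful reporting selects the best of those applicants, so Definition~\ref{def:sp} holds.

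\smallskip\noindent
\emph{(i) implies (ii).} I adapt the argument of \citet{roth85}. If (ii) fails, there are two possibilities. If two schools $a,b$ both have the band $\{k,k+1\}$, put $s=k$. If some school $a$ has $k,k+1,k+2$ in one band, let $b$ be any other school and put $s=k+1$. In either case $s+1\le m$, so there are $s-1$ further schools $h_1,\dots,h_{s-1}$. Give each of them one seat and a student of its own, who lists only that school and heads its order. Let $q_a=2$ and $q_b=1$, and add four students with lists
\[
i:(h_1,\dots,h_{k-1},a,b),\qquad i',i'':(h_1,\dots,h_{k-1},a),\qquad j:(h_1,\dots,h_{s-1},b,a).
\]
No stable matching assigns any of these four to an $h_l$. All four are in one band at $a$, and $i$ and $j$ are in one band at $b$. Let $\succ_a$ begin with $j,i,i',i''$, and let $\succ_b$ begin with $i,j$.

Every matching that is stable under the modified priorities assigns $i$ to $a$, since only $j$ precedes her there among those who list it. It then assigns $j$ to $b$ and $i'$ to $a$. Suppose instead that $a$ reports an order beginning $j,i',i'',i$. Then $i$ cannot be at $a$, since one of $i',i''$ would be unassigned and would precede her. So $i$ is at $b$, and $a$ gets $\{j,i'\}$ in place of $\{i,i'\}$. This violates Definition~\ref{def:sp} with $x=1$, whichever stable matchings are selected. \qed

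\subsection{Proof of Proposition~\ref{prop:some}}\label{app:some}
Pass to a subsequence and define $\alpha$, $\omega$, and regularity as in Appendix~\ref{app:main}. These definitions do not use strategy-proofness. Suppose that two schools $a,b\in S$ mix at the same rank after irregular students are disregarded. Then $\max\{\alpha_a,\alpha_b\}<\min\{\omega_a,\omega_b\}$, so they are crossed. Label them so that $\alpha_b\le\alpha_a$. Since $\alpha_a<\omega_a$, we have $\tau_{a,\alpha_a}>0$, which is Case 1 in the proof of Lemma~\ref{lem:cross}. That case does not use the minimality of the pair, and it uses strategy-proofness only for $a$ and $b$. It gives the same contradiction here. \qed

\end{document}
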